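\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pout}{P_{\rm out}}
\newcommand{\Psep}{P_{\rm sep}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{When the Genie-Aided Bound Is Tight for Broadcasting Correlated Gaussians with Bandwidth Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Two unit-variance Gaussian sources with correlation $\rho$ are sent over a Gaussian broadcast channel, one to each receiver, with $\kappa$ channel uses per source symbol. Gao and Tuncel showed that separate source and channel coding approaches the genie-aided bound on the power in two limits of vanishing distortion. We determine exactly when this bound is attained at nonzero distortions, assuming $0<\rho<1$, unequal noise levels, and distortions below $1$ at the weak receiver and below $1-\rho^2$ at the strong one. For $\kappa\geq1$ it is attained if and only if a closed-form inequality holds. This gives the exact minimum power on a two-dimensional region of distortion pairs for every bandwidth expansion ratio. For $\kappa<1$ it is never attained. Wherever the bound is attained, separate coding is strictly suboptimal.
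\end{abstract}

\section{Introduction}
A transmitter observes two correlated Gaussian sources and must deliver the first to the weaker, and the second to the stronger, receiver of a Gaussian broadcast channel. With one channel use per source symbol the problem is solved. Uncoded transmission is optimal below a signal-to-noise ratio (SNR) threshold \cite{Bross}, and the hybrid digital/analog (HDA) scheme of \cite{Tian} is optimal above it. That scheme meets the \emph{genie-aided} outer bound of \cite{Bross,Sound}, in which the strong receiver is given the first source. Vector sources with matched bandwidth were treated in \cite{Song}.

Less is known when the number $\kappa$ of channel uses per source symbol differs from one. The genie-aided bound was extended to this case in \cite{Behroozi}, and more general outer bounds follow from \cite{Khezeli}. HDA schemes were proposed in \cite{Behroozi,Koken}. The work closest to ours is that of Gao and Tuncel \cite{Gao,GaoJ}. Their main theorem states that the ratio between the power of separate source-channel coding and the genie-aided bound tends to one when one distortion tends to zero and the other is at most $1-\rho^2$. Both limits require infinite SNR. To our knowledge, it has not been determined when the bound can be met at finite SNR for $\kappa\neq1$.

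In this paper we answer that question for all $\kappa>0$, all correlations $0<\rho<1$, all unequal noise levels, and all distortion pairs for which both constraints of the bound are active, namely $D_1<1$ and $D_2<1-\rho^2$. The bound is the true minimum power if and only if $\kappa\geq1$ and the explicit inequality (\ref{eq:cond}) holds. For $\kappa\geq 1$ and each such $D_2$, the inequality holds for all $D_1$ up to a positive threshold. The limit in \cite{Gao} thus becomes an equality on a whole region, attained by an HDA scheme and not by separation. Under bandwidth compression no scheme attains equality. We do not determine the minimum power where the bound is not tight.

Our scheme combines the matched-bandwidth code of \cite{Tian} with a Wyner--Ziv layer in the excess bandwidth, as in \cite{Reznic,Behroozi}. In addition, the quantization index selects the subspace that carries the analog signal. Signaling by subspaces is familiar from noncoherent communication \cite{Zheng}. The converse starts from the observation, made in \cite{Song}, that a genie-aided bound can be tight only if the genie's information is useless to the strong receiver. It uses the I-MMSE relation \cite{GSV}, the single-crossing property \cite{GWSV}, and the device of revealing a vanishing amount of side information \cite{Montanari}.

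Section II states the problem and the known bounds. Section III contains the main results, and Section IV compares the optimum with earlier schemes.

\section{Preliminaries}
The source blocks $S_1,S_2\in\mathbb{R}^k$ consist of i.i.d.\ zero-mean Gaussian pairs with unit variances and correlation $\rho$. We put
$$
\sigma^2=1-\rho^2,\qquad S_0=S_2-\rho S_1 ,
$$
so that $S_0\sim\mathcal{N}(0,\sigma^2I)$ is independent of $S_1$. The encoder maps $(S_1,S_2)$ to $X\in\mathbb{R}^n$. Receiver $i$ observes $Y_i=X+Z_i$, where $Z_i\sim\mathcal{N}(0,N_iI)$ is independent of the sources, and outputs $\hat S_i$.

A triple $(P,D_1,D_2)$ is achievable if there is a sequence of codes with $k\to\infty$, $n/k\to\kappa$,
$$
\E|X|^2\leq nP+o(n),\qquad \E|S_i-\hat S_i|^2\leq kD_i+o(n),\quad i=1,2 .
$$
The achievable set is closed, by a diagonal argument. Let $P^*$ be the least achievable power for given $(D_1,D_2)$. Throughout, we assume
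\begin{equation}
0<\rho<1,\qquad N_1>N_2>0,\qquad 0<D_1<1,\qquad 0<D_2<\sigma^2 .
\label{eq:standing}
\end{equation}

The genie-aided bound \cite{Sound,Behroozi}, written as a bound on power as in \cite{Gao}, is
\begin{equation}
P^*\geq\Pout=(Q+N_1)D_1^{-1/\kappa}-N_1,\qquad
Q=N_2\left[\left(\frac{\sigma^2}{D_2}\right)^{1/\kappa}-1\right].
\label{eq:outer}
\end{equation}
We use the abbreviations
\begin{equation}
N=Q+N_1,\qquad b=\kappa\left(D_1^{-1/\kappa}-1\right),\qquad
\alpha=\frac{\rho(Q+N_2)}{\sigma\sqrt{Q}},\qquad \gamma=\frac{\alpha^2D_1}{N}.
\label{eq:abbr}
\end{equation}
Note that $\kappa(\Pout-Q)=Nb$.

The least power of separate coding was computed in \cite{Gao} from the rate region of \cite{Nayak}. With $\delta=1-D_1$, it is $\Psep=\min_\nu P(\nu)$, where $\rho\leq\nu\leq\min\{1/\rho,\,\rho/\delta,\,\sqrt{(1-D_2)/\delta}\}$ and
\begin{equation}
P(\nu)+N_1=\left[\frac{\sigma^2}{D_1(1-\nu^2\delta)-(\rho-\nu\delta)^2}\right]^{1/\kappa}
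\left[N_1-N_2+N_2\left(\frac{1-\nu^2\delta}{D_2}\right)^{1/\kappa}\right].
\label{eq:sep}
\end{equation}

Logarithms are natural, $\|\cdot\|$ is the Frobenius norm, all projections are orthogonal, and $\mmse(U|F)=\E|U-\E[U|F]|^2$. For sequences of random vectors, $U\simeq U'$ means $\E|U-U'|^2=o(n)$. If a vector $\mu$ and a positive definite matrix $\Theta$ are functions of $F$, let
$$
\Delta(U|F;\mu,\Theta)=\E\,D\big(P_{U|F}\,\|\,\mathcal{N}(\mu,\Theta)\big)
=\tfrac12\E\big[(U-\mu)\tp\Theta^{-1}(U-\mu)+\log\det(2\pi\Theta)\big]-h(U|F).
$$
Adding $F'$ to the conditioning increases this quantity by $I(U;F'|F)$.

Talagrand's inequality \cite{Talagrand} states that any law $p$ can be coupled to $\mathcal{N}(0,I)$ with mean squared distance at most $2D(p\|\mathcal{N}(0,I))$. Suppose that $U$ has dimension $O(n)$ and $\Delta(U|F;\mu,\Theta)=o(n)$. Then $\bar U=\Theta^{-1/2}(U-\mu)\simeq\xi$ for a standard Gaussian vector $\xi$ independent of $F$. Hence, for matrices $B$ that are functions of $F$ and have uniformly bounded operator norm,
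\begin{equation}
\E[B\bar U|F]\simeq0,\qquad \E|B\bar U|^2=\E\|B\|^2+o(n).
\label{eq:tal}
\end{equation}

\section{Main Results}
We begin with a scheme that meets the outer bound.

\begin{lemma}
\label{lem:ach}
If $\kappa\geq1$ and $\gamma\leq b/(1+b)$, then $(\Pout,D_1,D_2)$ is achievable.
\end{lemma}

\begin{IEEEproof}
Put $d=D_1/(1-\gamma)$ and $\beta=\sqrt{Q}/\sigma$. The hypothesis and Bernoulli's inequality give $d\leq D_1(1+b)\leq1$. Also
$$
\alpha^2d=\frac{N\gamma}{1-\gamma}\leq Nb=\kappa(\Pout-Q),\qquad \alpha^2d+N=\frac{Nd}{D_1}.
$$
Fix $P>\Pout$. Then $P_0=P-Q-\alpha^2d/\kappa$ is positive, and by (\ref{eq:outer}) we can choose $R$ with
$$
\frac12\log\frac1d<R<R_c:=\frac\kappa2\log\frac{P+N_1}{N}+\frac12\log\frac{D_1}{d}.
$$

\emph{Encoding.} Let $n=\lceil\kappa k\rceil$. By the covering argument of rate-distortion theory, there are quantizers $S_1\mapsto c_W$ with at most $e^{kR}$ indices such that $|S_1-c_W|^2/k\to d$ in probability.

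If $\kappa>1$, fix $0<R_2<\frac{\kappa-1}{2}\log(1+Q/N_2)$. Encode $S_2$ with a Wyner--Ziv code of rate $R_2$, designed for the side information $J$ in (\ref{eq:J}) below. Map its index to a channel codeword $x_2\in\mathbb{R}^{n-k}$ with $|x_2|^2=(n-k)Q$, using a code whose maximal error probability vanishes at noise variance $N_2$. If $\kappa=1$, this layer is absent.

Draw an independent Haar-distributed $n\times n$ orthogonal matrix $O_w$ for each quantizer index $w$. Independently, draw $x_0$ uniformly on the sphere of radius $\sqrt{nP_0}$. These are part of the code. The transmitter sends
$$
X=O_W(x_0+x),\qquad x=\begin{pmatrix}\alpha(S_1-c_W)+\beta S_0\\ x_2\end{pmatrix}.
$$
The rotated noise $O_W\tp Z_i$ is $\mathcal{N}(0,N_iI)$ and is independent of the sources and the code. Denote its first $k$ coordinates by $\tilde Z_i$. By the law of large numbers, $|X|^2/n\to P$ and $|Y_1|^2/n\to P+N_1$ in probability.

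\emph{Decoding the index.} For $\epsilon>0$, let $\mathcal{B}\subset\mathbb{R}^k\times\mathbb{R}^{n-k}$ be the product of the centered balls with squared radii $k(Nd/D_1+\epsilon)$ and $(n-k)(N+\epsilon)$. Receiver 1 looks for a unique $w$ such that $O_w\tp Y_1-x_0\in\mathcal{B}$. The true index passes this test with probability tending to one.

Given $W$, $x_0$ and $Y_1$, the vector $O_w\tp Y_1$ for $w\neq W$ is uniform on the sphere of radius $r=|Y_1|$. It lies in $x_0+\mathcal{B}$ with probability at most
$$
\frac{{\rm vol}(\mathcal{B}^+)}{n\,\Omega_n\,r^{n-1}},
$$
where $\Omega_n$ is the volume of the unit ball and $\mathcal{B}^+$ is $\mathcal{B}$ with both radii increased by one. To see this, sweep the part of the sphere in $x_0+\mathcal{B}$ radially outward by one unit; the swept set lies in $x_0+\mathcal{B}^+$.

A ball of squared radius $ja$ in $\mathbb{R}^j$ has volume $(2\pi ea)^{j/2}e^{o(j)}$. For $r^2\geq n(P+N_1-\epsilon)$, the probability above is therefore at most $\exp\{-k(R_c-O(\epsilon))+o(k)\}$. For small $\epsilon$, the union bound shows that $W$ is decoded with vanishing error probability. Receiver 2 decodes $W$ in the same way after adding noise of variance $N_1-N_2$ to a copy of $Y_2$.

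\emph{Reconstruction.} Knowing $W$, receiver $i$ obtains
$$
U_i=\alpha(S_1-c_W)+\beta S_0+\tilde Z_i .
$$
Receiver 1 outputs $c_W+(\gamma/\alpha)U_1$. Its squared error per symbol converges in probability to
$$
(1-\gamma)^2d+\gamma^2N/\alpha^2=D_1 .
$$
Receiver 2 forms
\begin{equation}
J=\rho c_W+\frac\rho\alpha U_2=\rho S_1+\frac{\beta\sigma^2}{Q+N_2}\big(\beta S_0+\tilde Z_2\big)
=\E\big[S_2\,\big|\,S_1,\ \beta S_0+\tilde Z_2\big].
\label{eq:J}
\end{equation}
Thus our choice of $\alpha$ lets it compute, without $S_1$, the estimate that it would compute with $S_1$. The quantizer has cancelled, so $(S_2,J)$ is exactly an i.i.d.\ Gaussian pair, with conditional variance $\sigma^2N_2/(Q+N_2)$.

If $\kappa=1$, this variance equals $D_2$ and the receiver outputs $J$. Otherwise it decodes $x_2$ from the last $n-k$ coordinates of $O_W\tp Y_2-x_0$. By the Gaussian Wyner--Ziv theorem \cite{Wyner}, rate $R_2$ reduces the distortion by the factor $e^{-2R_2}$. As $R_2$ approaches its upper limit, the distortion approaches $\sigma^2(1+Q/N_2)^{-\kappa}=D_2$.

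Finally, send $0$ whenever $|X|^2>n(P+\epsilon)$, and replace each reconstruction by the nearest point in the ball of radius $2\sqrt{k}$. Since $|S_i|^2/k$ is uniformly integrable, events of vanishing probability then add only $o(1)$ to the distortions. Fix a realization of the random code and of the added noise for which all the error probabilities vanish. The lemma follows because the achievable set is closed.
\end{IEEEproof}

The next lemma shows that every code meeting the bound, for any $\kappa$, shares a feature of this scheme. Given the weak receiver's output and a vanishing amount of side information, the part of $X$ explained by $S_1$ is affine in $S_1$.

\begin{lemma}
\label{lem:struct}
Suppose a sequence of codes achieves $(\Pout,D_1,D_2)$. Along a subsequence there are random variables $T$, with $I(S_1,S_2;T)=o(n)$ and each $Z_i$ independent of $(S_1,S_2,T)$, for which the following holds. Define
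\begin{gather*}
m=\E[X|S_1,T],\qquad \hat m=\E[m|Y_1,T],\qquad g=\E[S_1|Y_1,T],\\
K=\Cov(S_1|Y_1,T),\qquad L=\Cov(m|Y_1,T),\qquad A=\Cov(m,S_1|Y_1,T)K^{-1}.
\end{gather*}
\begin{enumerate}
\item[(a)] The quantities $\Delta(S_1|Y_1,T;g,D_1I)$, $\Delta(S_2|S_1,Y_2,T;\hat S_2,D_2I)$ and $\Delta(Y_2|S_1,T;m,(Q+N_2)I)$ are $o(n)$.
\item[(b)] $\E|X-m|^2=nQ+o(n)$, and $\E[X|S_1,Y_1,T]\simeq m+\frac{Q}{N}(Y_1-m)$.
\item[(c)] $m\simeq\ell(S_1)$, where $\ell(s)=\hat m+A(s-g)$.
\item[(d)] $\E\tr(\Pi L)=o(n)$ for arbitrary random projections $\Pi$ with $\E\tr\Pi=o(n)$.
\end{enumerate}
\end{lemma}

Appendix A contains the proof. We can now establish the main theorem.

\begin{theorem}
\label{thm:main}
Assume (\ref{eq:standing}), and let $Q$ and $\Pout$ be as in (\ref{eq:outer}). Then $P^*=\Pout$ if and only if $\kappa\geq1$ and
\begin{equation}
\frac{\rho^2D_1}{1-\rho^2}\cdot\frac{(Q+N_2)^2}{Q(Q+N_1)}\;\leq\;
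\frac{\kappa\big(D_1^{-1/\kappa}-1\big)}{1+\kappa\big(D_1^{-1/\kappa}-1\big)}\;.
\label{eq:cond}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Inequality (\ref{eq:cond}) is $\gamma\leq b/(1+b)$, so sufficiency follows from Lemma~\ref{lem:ach} and (\ref{eq:outer}).

For necessity, suppose $P^*=\Pout$ and apply Lemma~\ref{lem:struct}. Using fresh randomness, draw $Y'$ from the conditional law of $Y_1$ given $(S_1,T)$. Let $g',\hat m',A',\ell'$ be the objects of the lemma evaluated at $(Y',T)$. Since $(S_1,T,Y')$ has the same law as $(S_1,T,Y_1)$,
\begin{equation}
m\simeq\ell'(S_1),\qquad \Delta(S_1|Y',T;g',D_1I)=o(n).
\label{eq:replica}
\end{equation}
Adding $Y'$ to a conditioning that already contains $(S_1,T)$ does not change the conditional law of the original variables. We may therefore apply (\ref{eq:tal}) to the third quantity in (a) with $Y'$ included. After subtracting the contribution of $Z_2$, this gives
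\begin{equation}
\E|B(X-m)|^2=Q\,\E\|B\|^2+o(n)
\label{eq:white}
\end{equation}
for matrices $B=B(Y',T)$ of bounded operator norm.

\emph{Step 1: the strong receiver forces a large gain.} Fix $0<\alpha_0<\alpha$. Let $M$ be the projection onto the eigenvectors of the $k\times k$ matrix ${A'}\tp A'$ with eigenvalues at most $\alpha_0^2$. We claim that
\begin{equation}
\E\tr M=o(n).
\label{eq:gain}
\end{equation}

Given $(Y',T)$, compare $(S_1,Y_2)$ with the Gaussian model in which $S_1\sim\mathcal{N}(g',D_1I)$ and $Y_2$ is $\ell'(S_1)$ plus independent $\mathcal{N}(0,(Q+N_2)I)$ noise. By (a), (\ref{eq:replica}) and the chain rule, the expected relative entropy from this model is $o(n)$. The chain rule in the other order gives $\Delta(S_1|Y_2,Y',T;\mu,\Theta)=o(n)$, where $\mathcal{N}(\mu,\Theta)$ is the posterior in the model. Explicitly,
$$
\Theta^{-1}=\frac{I}{D_1}+\frac{{A'}\tp A'}{Q+N_2},\qquad
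\zeta:=\Theta^{-1}(S_1-\mu)=\frac{S_1-g'}{D_1}-\frac{{A'}\tp(Y_2-\ell'(S_1))}{Q+N_2}.
$$
The matrix $M\Theta^{-1/2}$ has bounded operator norm. By (\ref{eq:tal}), $\E|M\zeta|^2=O(n)$ and $\E[M\zeta|Y_2,Y',T]\simeq0$. As $\hat S_2$ is a function of $Y_2$, it follows that $\E[\hat S_2\tp M\zeta]=o(n)$. By (a) and (\ref{eq:tal}), $\E[S_2|S_1,Y_2,Y',T]\simeq\hat S_2$. Hence
\begin{equation}
\E[S_2\tp M\zeta]=o(n).
\label{eq:orth}
\end{equation}

We now evaluate the left side using $S_2=\rho S_1+S_0$. The operator norm of $M{A'}\tp$ is at most $\alpha_0$, so $\ell'(S_1)$ may be replaced by $m$ in $M\zeta$. Since $\E[Y_2-m|S_1,Y',T]=0$, (\ref{eq:replica}) and (\ref{eq:tal}) give
$$
\E[S_1\tp M\zeta]=\frac{\E|M(S_1-g')|^2}{D_1}+o(n)=\E\tr M+o(n).
$$
Next, $\Delta(S_0|S_1,Y',T;0,\sigma^2I)=I(S_0;T|S_1)=o(n)$. Thus $\E[S_0|S_1,Y',T]\simeq0$ and $\E|MS_0|^2=\sigma^2\E\tr M+o(n)$. Using the independence of $Z_2$, the Cauchy--Schwarz inequality and (\ref{eq:white}),
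$$
-\E[S_0\tp M\zeta]=\frac{\E\big[(MS_0)\tp M{A'}\tp(X-m)\big]}{Q+N_2}+o(n)
\leq\frac{\sigma\sqrt{Q}\,\alpha_0}{Q+N_2}\,\E\tr M+o(n).
$$
So (\ref{eq:orth}) implies $\rho(1-\alpha_0/\alpha)\E\tr M\leq o(n)$, which proves (\ref{eq:gain}).

The matrix $A'$ has rank at most $n$, so $\tr M\geq k-n$. Therefore (\ref{eq:gain}) forces $\kappa\geq1$.

Pass to a subsequence along which $\E|m-\hat m|^2/(kN)=\E\tr L/(kN)$ has a limit $\chi$. By (c), (\ref{eq:replica}), (\ref{eq:tal}) and (\ref{eq:gain}),
$$
\E|m-\hat m|^2=\E|A'(S_1-g')|^2+o(n)\geq\alpha_0^2\,\E|(I-M)(S_1-g')|^2+o(n)=k\alpha_0^2D_1+o(n).
$$
Letting $\alpha_0\uparrow\alpha$ gives $\chi\geq\gamma>0$. It remains to prove $\chi\leq b/(1+b)$.

\emph{Step 2: the two copies use the same subspace.} Let $\Pi'$ be the projection onto the column space of $A'$. Its rank is at most $k$. We claim that
\begin{equation}
\E\tr\big((I-\Pi')L\big)=o(n).
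\label{eq:subspace}
\end{equation}
Put $H=(I-\Pi')A$. Multiplying $\ell(S_1)\simeq\ell'(S_1)$ by $I-\Pi'$ shows that $HS_1\simeq y$ for some function $y$ of $(Y_1,Y',T)$.

For fixed $\lambda>0$, compare the conditional law of $S_1$ given $(Y_1,Y',T)$ with the density proportional to $\exp(-|s|^2/2-\lambda|Hs-y|^2/2)$. Its normalizing constant is at most $(2\pi)^{k/2}\det(I+\lambda H\tp H)^{-1/2}$. Nonnegativity of relative entropy gives
$$
\E\log\det(I+\lambda H\tp H)\leq2I(S_1;Y_1,Y',T)+\lambda\,\E|HS_1-y|^2 .
$$
The mutual information is at most $I(S_1;T)+2I(S_1;Y_1|T)=O(n)$ and does not depend on $\lambda$. The last term is $o(n)$.

Fix $\tau>0$, and let $\Pi$ project onto the left singular vectors of $H$ with singular values above $\tau$. The left side is at least $\log(1+\lambda\tau^2)\,\E\tr\Pi$. Letting $n\to\infty$ and then $\lambda\to\infty$ gives $\E\tr\Pi=o(n)$.

The matrix $L-AKA\tp$ is the conditional covariance of $m-\ell(S_1)$. It is positive semidefinite, and its expected trace is $o(n)$ by (c). Since $\Pi H=\Pi A$,
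$$
\E\tr\big((I-\Pi')L\big)=\E\tr(HKH\tp)+o(n)\leq\E\tr(\Pi L)+\tau^2\E\tr K+o(n).
$$
Now (d), the bound $\E\tr K\leq k$, and $\tau\downarrow0$ prove (\ref{eq:subspace}).

\emph{Step 3: a large gain costs power.} As a function of $Y_1$, the estimate $\hat m$ has Jacobian $\Cov(m,X|Y_1,T)/N_1$. The noise $Z_1$ is independent of $(X,Y',T)$. Gaussian integration by parts, followed by (b), gives
$$
\E[Z_1\tp\Pi'\hat m]=\E\tr\big(\Pi'\Cov(m,X|Y_1,T)\big)=\frac{N_1}{N}\,\E\tr(\Pi'L)+o(n).
$$
In the last step we replaced $X$ by $\E[X|S_1,Y_1,T]$ and used the fact that the expected nuclear norm of $\Cov(U,U'|F)$ is at most $(\E|U|^2\,\E|U'|^2)^{1/2}$.

Let $G=Y_1-m$ and $\bar m=\E[\hat m|S_1,T]$. By (b), $\E[Z_1|S_1,Y_1,Y',T]\simeq(N_1/N)G$. Also $\E[G|S_1,Y',T]=0$. Combining these facts with (\ref{eq:subspace}) yields
$$
\E\big[G\tp\Pi'(\hat m-\bar m)\big]=\E\big[G\tp\Pi'\hat m\big]=kN\chi+o(n).
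$$
By (\ref{eq:white}), $\E|\Pi'G|^2\leq kN+o(n)$. The Cauchy--Schwarz inequality then gives $\E|\hat m-\bar m|^2\geq kN\chi^2-o(n)$. Since $m-\bar m$ is a function of $(S_1,T)$, it is orthogonal to $\hat m-\bar m$, and so
$$
\E|m-\bar m|^2=\E|m-\hat m|^2-\E|\hat m-\bar m|^2\leq kN\chi(1-\chi)+o(n).
$$
By (b) and the power constraint, $\E|m|^2\leq n(\Pout-Q)+o(n)=kNb+o(n)$. Finally,
$$
\E|m-\hat m|^2=\E[m\tp(m-\hat m)]=\E[m\tp(m-\bar m)].
$$
Applying the Cauchy--Schwarz inequality to the right side gives $\chi^2\leq b\chi(1-\chi)$. Hence $\gamma\leq\chi\leq b/(1+b)$.
\end{IEEEproof}

\begin{remark}
The assumption $N_1>N_2$ cannot be dropped from the converse. If $N_1=N_2$ and $(1-D_1)(1-D_2)\geq\rho^2$, then $\nu=\rho/\delta$ is allowed in (\ref{eq:sep}) and gives $\Psep=\Pout$ for every $\kappa$.
\end{remark}

We next describe the region (\ref{eq:cond}) near the two limits considered in \cite{Gao}.

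\begin{theorem}
\label{thm:region}
Assume (\ref{eq:standing}) and $\kappa\geq1$.
\begin{enumerate}
\item For each $D_2$ there is a threshold $D_1^\circ\in(0,1)$ such that $P^*=\Pout$ if and only if $D_1\leq D_1^\circ$.
\item Let $\bar D$ be the unique $D_1\in(0,1)$ for which $\rho^2D_1/\sigma^2=b/(1+b)$. For fixed $D_1$ and all sufficiently small $D_2$, we have $P^*=\Pout$ if $D_1<\bar D$, and $P^*>\Pout$ if $D_1>\bar D$. Here $\bar D=\sigma^2$ for $\kappa=1$, and $\bar D<\sigma^2$ for $\kappa>1$.
\item We have $P^*=\Pout$ for every pair $N_1>N_2$ if
$$
\frac{\rho^2D_1}{\sigma^2}\leq\left[1-\left(\frac{D_2}{\sigma^2}\right)^{1/\kappa}\right]\frac{b}{1+b}.
$$
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The quantity $Q$ does not depend on $D_1$. As $D_1$ goes from $0$ to $1$, the left side of (\ref{eq:cond}) increases from $0$, and the right side decreases from $1$ to $0$. This proves the first part.

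As $D_2\to0$ we have $Q\to\infty$, so the left side tends to $\rho^2D_1/\sigma^2$. Bernoulli's inequality gives $b/(1+b)\leq1-D_1$, with equality exactly when $\kappa=1$. This proves the second part.

The third part follows from $Q+N_2<Q+N_1$ and $Q/(Q+N_2)=1-(D_2/\sigma^2)^{1/\kappa}$.
\end{IEEEproof}

\section{Performance comparison}
\subsection{Separation-based schemes}
In \cite{Gao}, the ratio $\Psep/\Pout$ serves as an upper bound on the loss of separate coding. Under the conditions of Theorem~\ref{thm:main}, it is the exact loss. The next theorem shows that this loss is always present there, and gives the rate at which it vanishes with $D_1$.

\begin{theorem}
\label{thm:sep}
Assume (\ref{eq:standing}) and $\kappa\geq1$. If (\ref{eq:cond}) holds, then $\Psep>P^*$. For fixed $D_2$, as $D_1\to0$,
$$
\frac{\Psep}{P^*}=1+\frac{\rho^2}{\kappa(1-\rho^2)}\cdot\frac{(N_1-N_2)(Q+N_2)}{(Q+N_1)^2}\,D_1+o(D_1).
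$$
\end{theorem}

\begin{IEEEproof}
Write the first denominator in (\ref{eq:sep}) as
$$
\Lambda=D_1(1-\nu^2\delta)-(\rho-\nu\delta)^2=D_1\sigma^2-\delta(\nu-\rho)^2 .
$$
Then
\begin{align*}
P(\nu)+N_1&=(N_1-N_2)\left(\frac{\sigma^2}{\Lambda}\right)^{1/\kappa}+N_2\left(\frac{\sigma^2(1-\nu^2\delta)}{\Lambda D_2}\right)^{1/\kappa},\\
\Pout+N_1&=(N_1-N_2)\left(\frac{1}{D_1}\right)^{1/\kappa}+N_2\left(\frac{\sigma^2}{D_1D_2}\right)^{1/\kappa}.
\end{align*}
Each term in the first line is at least the term below it. Equality requires $\nu=\rho$ for the first term and $\nu=\rho/\delta$ for the second. These values differ and $\nu$ ranges over a compact interval, so $\Psep>\Pout$. The first claim now follows from Theorem~\ref{thm:main}.

For small $D_1$, the allowed values are $\nu=\rho+yD_1$ with $0\leq y\leq\rho/\delta$. Put $p=(Q+N_2)/(Q+N_1)$. Uniformly in $y$,
$$
\frac{P(\nu)+N_1}{\Pout+N_1}=1+\frac{D_1}{\kappa\sigma^2}\big[y^2+p(\rho^2-2\rho y)\big]+O(D_1^2).
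$$
The bracket has minimum $\rho^2p(1-p)$, at $y=p\rho$. The expansion follows because $\Pout\to\infty$, and $P^*=\Pout$ for small $D_1$ by Theorem~\ref{thm:region}.
\end{IEEEproof}

\subsection{Hybrid digital/analog schemes}
For $\kappa=1$, inequality (\ref{eq:cond}) reduces to $\alpha^2+Q\leq\Pout$. This is the condition under which the scheme of \cite{Tian} meets the genie-aided bound, so that case of Theorem~\ref{thm:main} is known. For $\kappa>1$, the matrices $O_W$ let the analog signal occupy only $k$ dimensions while drawing on the energy of all $n$ channel uses. This accounts for the leading factor $\kappa$ in $b$.

As an example, take the parameters used in \cite{Gao} to compare separate coding with HDA schemes: $\kappa=2$, $P=1.995$, $N_1=1$ and $N_2=0.3162$. The outer bound is the curve
$$
D_1=\left(\frac{Q+1}{2.995}\right)^2,\qquad D_2=\sigma^2\left(1+\frac{Q}{0.3162}\right)^{-2},\qquad 0<Q<1.995,
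$$
on which $D_1$ runs from about $0.1115$ to $1$. Inequality (\ref{eq:cond}) becomes
$$
\frac{\rho^2}{\sigma^2}\cdot\frac{(Q+0.3162)^2(Q+1)}{2.995^2\,Q}\leq\frac{3.99-2Q}{4.99-Q}.
$$
The left side is convex in $Q$ and the right side is concave, so the solutions form an interval. Direct evaluation shows that it covers $0.112\leq D_1\leq0.963$ for $\rho=0.2$, and $0.119\leq D_1\leq0.367$ for $\rho=0.8$. On these ranges the outer curve is the exact boundary of the distortion region, and the scheme of Lemma~\ref{lem:ach} attains it.

\section{Conclusion}
Under the assumptions (\ref{eq:standing}), the genie-aided bound is the minimum power exactly when $\kappa\geq1$ and (\ref{eq:cond}) holds. For bandwidth expansion, this gives the exact power-distortion tradeoff at finite SNR on an explicit region, and hence the exact loss of separate coding there. Outside this region, and in particular under bandwidth compression, the minimum power is strictly larger than the bound. Our argument does not give the size of that gap.

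\appendices
\section{Proof of Lemma 2}
Let $s_i=1/N_i$, so that $s_1<s_2$. Introduce the observations
$$
Y(t)=tX+Z(t),\qquad V(u)=uS_1+Z'(u),
$$
where $Z$ and $Z'$ are standard Brownian motions, independent of each other and of the sources. Let $\F_{t,u}$ be generated by $Y$ on $[0,t]$ and $V$ on $[0,u]$. The pair $(Y(t),V(u))$ is a sufficient statistic of $\F_{t,u}$ for the sources. Also, $Y(s_i)/s_i$ has the same joint law with the sources as $Y_i$.

We use three standard facts. Let $X$ and $U$ be square integrable, and let $\mathcal{G}$ be a $\sigma$-field such that $(X,U,\mathcal{G})$ is independent of $Z$. Let $\mathcal{G}_t$ be generated by $\mathcal{G}$ and $Y$ on $[0,t]$. Then
\begin{align}
I(X;Y(t)|\mathcal{G})&=\frac12\int_0^t\mmse(X|\mathcal{G}_\tau)\,d\tau, \label{eq:immse}\\
\mmse(U|\mathcal{G})-\mmse(U|\mathcal{G}_t)&=\int_0^t\E\|\Cov(X,U|\mathcal{G}_\tau)\|^2\,d\tau, \label{eq:filter}\\
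\mmse(X|\mathcal{G}_t)&\leq\E\tr\big(\Sigma(I+t\Sigma)^{-1}\big),\qquad\Sigma=\Cov(X|\mathcal{G}). \label{eq:lmmse}
\end{align}
The first is the I-MMSE relation \cite{GSV}. The second is the It\^o isometry applied to the innovations representation of $\E[U|\mathcal{G}_t]$ \cite[Ch.~8]{Liptser}. The third is the error of the conditionally linear estimator. The same facts hold for $S_1$ observed through $V$.

\subsection{Consequences of equality in the outer bound}
Let $\mu_n(t)=\mmse(X|S_1,Y(t))/n$. By (\ref{eq:lmmse}) and Jensen's inequality, $\mu_n(t+\theta)\leq\mu_n(t)/(1+\theta\mu_n(t))$. Hence
$$
\mu_n(t)=\frac{Q_n(t)}{1+tQ_n(t)},
$$
where $Q_n$ is nonincreasing and takes values in $[0,\Pout+o(1)]$. This is the single-crossing property \cite{GWSV}. By Helly's theorem, we may pass to a subsequence along which $Q_n$ converges pointwise to a nonincreasing function $Q_\infty$. Put
$$
f(t)=\frac{Q_\infty(t)}{1+tQ_\infty(t)}-\frac{Q}{1+tQ},
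$$
which has the sign of $Q_\infty(t)-Q$.

Let $\Delta_1=\Delta(S_1|Y_1;\hat S_1,D_1I)$ and $\Delta_2=\Delta(S_2|S_1,Y_2;\hat S_2,D_2I)$. The power and distortion constraints give
\begin{align*}
I(X;Y_1|S_1)&=I(X;Y_1)-I(S_1;Y_1)\\
&\leq\frac n2\log(1+s_1\Pout)-\frac k2\log\frac1{D_1}-\Delta_1+o(n)=\frac n2\log(1+s_1Q)-\Delta_1+o(n),\\
I(X;Y_2|S_1)&\geq I(S_2;Y_2|S_1)\geq\frac k2\log\frac{\sigma^2}{D_2}+\Delta_2-o(n)=\frac n2\log(1+s_2Q)+\Delta_2-o(n).
\end{align*}
By (\ref{eq:immse}), these imply $\int_0^{s_1}f\leq0\leq\int_0^{s_2}f$.

The first of these inequalities forces $Q_\infty(s_1)\leq Q$, so $f\leq0$ on $[s_1,s_2]$. The second then forces $f=0$ almost everywhere on $[s_1,s_2]$ and $\int_0^{s_1}f=0$. Because $s_1<s_2$, monotonicity now gives $Q_\infty\geq Q$ on $[0,s_2)$, and therefore $Q_\infty=Q$ on $(0,s_2)$. We conclude that
\begin{equation}
\mu_n(t)\to\frac{Q}{1+tQ}\quad(0<t<s_2),\qquad
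\Delta_1+\Delta_2=o(n),\qquad
h(Y_2|S_1)=\frac n2\log\big(2\pi e(Q+N_2)\big)+o(n).
\label{eq:equalities}
\end{equation}
The first convergence is uniform on compact subintervals, since each $\mu_n$ is monotone and the limit is continuous.

\subsection{Affine structure}
Fix $0<\eta<s_1/2$. In this subsection, $c$ denotes constants that may depend on $\eta$ and the problem parameters. Let $m_t=\E[X|S_1,Y(t)]$. Let $r(\eta)$ be the minimum of $\E|m_\eta-\ell(S_1)|^2$ over affine maps $\ell$ with $\F_{s_1,\eta}$-measurable coefficients. We show that
\begin{equation}
r(\eta)=o(n).
\label{eq:affine}
\end{equation}

For $s_1/2\leq t\leq s_1$, consider the following estimator of $X$:
$$
\frac{(1+\eta Q)m_\eta+Q\,(Y(t)-Y(\eta))}{1+tQ}.
$$
By (\ref{eq:equalities}), its mean squared error is $nQ/(1+tQ)+o(n)$, which is within $o(n)$ of the minimum. So it is $\simeq m_t$, uniformly in $t$. Let $R(t,u)$ be the least mean squared error in approximating $m_t$ by an affine function of $S_1$ with $\F_{t,u}$-measurable coefficients. Solving for $m_\eta$ gives, uniformly in $s_1/2\leq t\leq s_1$ and $0\leq u\leq\eta$,
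\begin{equation}
r(\eta)\leq cR(t,u)+o(n).
\label{eq:rR}
\end{equation}

Write $K_{t,u}=\Cov(S_1|\F_{t,u})$, $\Sigma_{t,u}=\Cov(X|\F_{t,u})$, and
$$
C=\Cov(X,S_1|\F_{t,u})=\Cov(m_t,S_1|\F_{t,u}).
$$
The matrix $K_{t,u}$ is invertible because the posterior of $S_1$ has a density. Put $v_u=D_1/(1+uD_1)$ and
$$
\psi(t,u)=\frac{\mmse(S_1|\F_{t,u})}{2v_u}+\frac k2\log(2\pi v_u)-h(S_1|\F_{t,u}).
$$
This is an expected relative entropy, so $\psi\geq0$. By (\ref{eq:immse}) and (\ref{eq:filter}), it is absolutely continuous in each variable, with
\begin{equation}
\partial_u\psi=-\frac{\E\|K_{t,u}-v_uI\|^2}{2v_u},\qquad
\partial_t\psi=\frac12\mmse(m_t|\F_{t,u})-\frac{\E\|C\|^2}{2v_u}.
\label{eq:psi}
\end{equation}
For the second formula we used $I(S_1;Y(t)|V(u))=I(X;Y(t)|V(u))-I(X;Y(t)|S_1)$. The first formula shows that $\psi(s_1,u)\leq\psi(s_1,0)\leq\Delta_1=o(n)$.

Let $\Xi=K_{t,u}^{-1/2}C\tp CK_{t,u}^{-1/2}$. Its nonzero eigenvalues are those of $CK_{t,u}^{-1}C\tp\preceq\Sigma_{t,u}$, so $\|\Xi\|\leq\|\Sigma_{t,u}\|$. Linear regression and (\ref{eq:psi}) give
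\begin{align}
R(t,u)&=\mmse(m_t|\F_{t,u})-\E\tr\Xi
=2\partial_t\psi+\frac1{v_u}\E\tr\big(\Xi(K_{t,u}-v_uI)\big)\nonumber\\
&\leq2\partial_t\psi+c\,\E\big[\|\Sigma_{t,u}\|\,\|K_{t,u}-v_uI\|\big].
\label{eq:Rbound}
\end{align}

We bound the two norms in turn. Let $t=s_1-x$. By (\ref{eq:immse}), applied first to $V$ and then to $Y$,
$$
\int_0^{\eta/2}\big[\mmse(S_1|\F_{t,u})-\mmse(S_1|\F_{s_1,u})\big]du
\leq2\big[h(S_1|\F_{t,0})-h(S_1|\F_{s_1,0})\big]\leq x\,\E|X|^2 .
$$
The integrand is nonnegative and is at least $2v_u[\psi(t,u)-\psi(s_1,u)]$. Since $\psi$ is nonincreasing in $u$, we obtain $\psi(t,\eta/2)\leq cn(x+\epsilon_n)$, where $\epsilon_n=\Delta_1/n\to0$. The first formula in (\ref{eq:psi}) now gives
\begin{equation}
\int_{\eta/2}^{\eta}\E\|K_{s_1-x,u}-v_uI\|^2\,du\leq cn(x+\epsilon_n).
\label{eq:Kbound}
\end{equation}
For the other norm, set
$$
a(x)=\frac1n\int_{\eta/2}^{\eta}\E\|\Sigma_{s_1-x,u}\|^2\,du .
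$$
By (\ref{eq:filter}) with $U=X$, we have $\int_0^{s_1/2}a(x)\,dx\leq c$.

Now integrate (\ref{eq:rR}) and (\ref{eq:Rbound}) over $\eta/2\leq u\leq\eta$ and $s_1-\varepsilon\leq t\leq s_1$, where $\varepsilon\leq s_1/2$. The term $\partial_t\psi$ contributes at most $o(n)$, because $\psi\geq0$ and $\psi(s_1,u)=o(n)$. The Cauchy--Schwarz inequality and (\ref{eq:Kbound}) yield
\begin{equation}
\varepsilon\,\frac{r(\eta)}{n}\leq c\int_0^\varepsilon\sqrt{a(x)(x+\epsilon_n)}\,dx+o(1).
\label{eq:window}
\end{equation}

Fix an integer $q\geq2$. Among the $q$ values $\varepsilon=(s_1/2)q^{-j}$, $0\leq j<q$, at least one satisfies $\int_{\varepsilon/q}^{\varepsilon}a\leq c/q$. This value may depend on $n$, but it lies in a fixed finite set, so $\epsilon_n\leq\varepsilon/q$ for large $n$. Split the integral in (\ref{eq:window}) at $\varepsilon/q$. By the Cauchy--Schwarz inequality, it is at most
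$$
\sqrt{2\varepsilon/q}\,\sqrt{c\varepsilon/q}+\sqrt{2\varepsilon}\,\sqrt{c\varepsilon/q}.
$$
Hence $\limsup r(\eta)/n\leq c/\sqrt q$. Letting $q\to\infty$ proves (\ref{eq:affine}).

\subsection{Choice of the side information}
The functions $\omega_n(\eta)=\mmse(X|\F_{s_1+\eta,\eta})/n$ are nonincreasing and uniformly bounded. Pass to a subsequence along which they converge pointwise to a function $\omega$. By a diagonal argument, choose $\eta=\eta_n\to0$ so slowly that
$$
r(\eta_n)=o(n),\qquad \mu_n(\eta_n)\to Q,\qquad \omega_n(\eta_n)\to\omega(0+).
$$
Let $T=(Y(\eta),V(\eta))$, and realize the channel outputs as
$$
Y_i=\frac{Y(s_i+\eta)-Y(\eta)}{s_i}.
$$
Each $Y_i$ has the correct joint law with the sources, and its noise is independent of $(S_1,S_2,T)$. Moreover $m=m_\eta$, and
$$
I(S_1,S_2;T)\leq\frac\eta2\big(\E|X|^2+k\big)=o(n).
$$

\emph{Part (b).} The first claim is $\mu_n(\eta_n)\to Q$. It implies that the estimator $m+(Q/N)(Y_1-m)$ of $X$ has mean squared error $nQN_1/N+o(n)$. By (\ref{eq:equalities}), so does $\E[X|S_1,Y_1,T]=m_{s_1+\eta}$. The second claim follows by orthogonality.

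\emph{Part (a).} Adding $T$ to the conditioning increases $\Delta_1$ and $\Delta_2$, and decreases $h(Y_2|S_1)$, by at most $I(S_1,S_2;T)$. Replacing $\hat S_1$ by the conditional mean $g$ can only decrease the first quantity. The three claims now follow from (\ref{eq:equalities}) and $\E|Y_2-m|^2=n(Q+N_2)+o(n)$.

\emph{Part (c).} The vector $m$ is a function of $(S_1,T)$, and $S_1$ has the same conditional law given $(Y_1,T)$ as given $\F_{s_1+\eta,\eta}$. So $\ell$ is the best affine approximation of $m$ with coefficients measurable in $\F_{s_1+\eta,\eta}\supset\F_{s_1,\eta}$. Its error is at most $r(\eta_n)=o(n)$.

\emph{Part (d).} Let $\Sigma=\Cov(X|Y_1,T)$ and fix $\theta>0$. Once $\eta_n\leq\theta$, (\ref{eq:lmmse}) gives
$$
\E\tr\big(\Sigma(I+\theta\Sigma)^{-1}\big)\geq\mmse(X|\F_{s_1+\eta+\theta,\eta})\geq n\,\omega_n(2\theta).
$$
The matrix $\Sigma(I+\theta\Sigma)^{-1}$ is at most $\Sigma$ and at most $I/\theta$ in the semidefinite order, and $\E\tr\Sigma=n\,\omega_n(\eta_n)$. Therefore
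$$
\E\tr(\Pi\Sigma)\leq\frac{\E\tr\Pi}{\theta}+n\big(\omega_n(\eta_n)-\omega_n(2\theta)\big).
$$
Letting $n\to\infty$ and then $\theta\downarrow0$ shows that $\E\tr(\Pi\Sigma)=o(n)$. Finally, $\Sigma\succeq\Cov(m_{s_1+\eta}|Y_1,T)$. By (b), the latter matrix differs from $(N_1/N)^2L$ by a matrix of expected nuclear norm $o(n)$. Hence $\E\tr(\Pi L)=o(n)$.
\hspace*{\fill}$\blacksquare$\par

\end{document}
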